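# On the Theory of Off-Policy Trajectory Balance: Global Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative flow network (GFlowNet) samples an object through a sequence of softmax decisions. It is commonly trained with the non-convex trajectory balance loss, on trajectories drawn from a separate behavior distribution. We study when this off-policy training converges. For tabular softmax policies and any fixed behavior, we prove a Polyak–Łojasiewicz inequality on the entire parameter space. Its constant does not depend on the reward, the backward policy, or the smallest action probability. Gradient flow and stochastic gradient descent therefore converge linearly from every initialization. With a simple exploration distribution, the number of steps is polynomial in the size of the graph. For linear features closed under policy evaluation, the rate does not depend on that size. The tabular guarantee extends to adaptive behavior that changes slowly, including large replay buffers with arbitrary contents. Some restriction on the changes is necessary: we construct uniformly exploring, nearly on-policy behaviors under which training cycles forever around a wrong distribution.

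## 1 Introduction

A GFlowNet builds an object $x$ by following a random path $\tau$ through a directed acyclic graph (Bengio et al., 2021). The goal is to produce $x$ with probability proportional to a given reward $R(x)$. The trajectory balance method (Malkin et al., 2022) learns a forward policy $P_F$, a backward policy $P_B$ and a scalar $Z$ by minimizing

$$
\mathbb E_{\tau\sim\mu}\left[\left(\log\frac{Z\,P_F(\tau)}{R(x)\,P_B(\tau\mid x)}\right)^2\right].
$$

The *behavior distribution* $\mu$ is chosen by the user. For every $\mu$ with full support, zero loss implies exact sampling. Training can thus use exploratory policies or stored trajectories without importance weights, which is a main advantage of GFlowNets over standard variational methods (Malkin et al., 2023).

This argument identifies the minimizers, but it does not show that training finds them. There are two obstacles. First, the loss is non-convex and softmax policies can saturate. For policy gradient methods, saturation can cause exponentially slow convergence even with tabular parameters and exact gradients (Li et al., 2023). Second, $\mu$ usually changes during training, so the updates do not descend a single objective. Recent theory leaves these obstacles in place. Hu et al. (2026) obtain rates under a uniform assumption on the tangent geometry of the model. Brunswic (2026) obtains rates for local balance losses, but none for trajectory balance.

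We address both obstacles. We show that the Jacobian of the trajectory residual can be inverted by evaluating the current policy. Policy evaluation only takes averages along paths, so this inverse stays bounded however saturated the policy is. This gives an unconditional global linear rate for every fixed behavior, and a rate for exploring behaviors that change slowly. We then show that the second obstacle is real. Each behavior in a family can give global linear convergence when held fixed, while moving among them prevents convergence.

Section 2 defines the model and explains why off-policy data are needed. Section 3 states the convergence theorems and the counterexample. Section 4 discusses related work, and Section 5 discusses limitations. Appendix A contains the complete proofs.

## 2 Preliminaries

We are given a finite directed acyclic graph with nonempty edge set $E$, in which every state is reachable from a root $s_0$. Parallel edges are allowed. An edge $e$ goes from $e^-$ to $e^+$. States without outgoing edges are *terminal*, and each terminal state $x$ has a reward $R(x)>0$. The target distribution is $P^*(x)=R(x)/\sum_{x'}R(x')$.

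A *trajectory* $\tau$ is a path from $s_0$ to a terminal state $x(\tau)$. All trajectories have at most $H$ edges. A function of trajectories is *additive* if $f(\tau)=\sum_{e\in\tau}g_e$ for some $g\in\mathbb R^E$. Constants and functions of $x(\tau)$ are additive, since their values can be placed on the last edge. We write $\|f\|_\infty=\max_\tau|f(\tau)|$, and TV for total variation distance. Unmarked norms are Euclidean or spectral.

### 2.1 Trajectory Balance with Softmax Policies

For logits $A,B\in\mathbb R^E$, the forward and backward policies are

$$
\pi_A(e)=\frac{\exp A_e}{\sum_{d:\,d^-=e^-}\exp A_d},\qquad
\beta_B(e)=\frac{\exp B_e}{\sum_{d:\,d^+=e^+}\exp B_d}.
$$

We set $\log Z=\sqrt\rho\,c$, where the fixed number $\rho\ge1$ is the relative learning rate of $\log Z$. The trained parameter is $\theta=(c,A,B)$, or $\theta=(c,A)$ if the backward policy is fixed. Our statements cover both cases unless we specify one. The residual and the loss are

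$$
\Delta_\theta(\tau)=\sqrt\rho\,c+\sum_{e\in\tau}\log\frac{\pi_A(e)}{\beta_B(e)}-\log R(x(\tau)),
\qquad L_\mu(\theta)=\mathbb E_\mu[\Delta_\theta^2].
$$

The residual is additive for every $\theta$. We consider gradient flow and stochastic gradient descent (SGD):

$$
\dot\theta_t=-\mathbb E_{\mu_t}[\Delta_{\theta_t}\nabla\Delta_{\theta_t}],
\qquad
\theta_{n+1}=\theta_n-\eta\,\Delta_{\theta_n}(\tau_n)\nabla\Delta_{\theta_n}(\tau_n),\quad\tau_n\sim\mu_n. \tag{1}
$$

As usual, no gradient is taken through the behavior. We write $L_0=L_{\mu_0}(\theta_0)$.

Let $P_\theta$ be the law of the terminal state under $\pi_A$. The ratio $ZP_\theta(x)/R(x)$ is an average of $\exp\Delta_\theta(\tau)$ under the backward policy. The number $Z/\sum_xR(x)$ is in turn an average of these ratios. Hence

$$
\max_x\left|\log\frac{P_\theta(x)}{P^*(x)}\right|\le2\|\Delta_\theta\|_\infty. \tag{2}
$$

### 2.2 Preliminary Observation on Exploration

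The standard combination lock shows why the choice of behavior matters. It has $H$ states in a line, each with a continuing edge and an exit to its own terminal state. The last continuing edge also leads to a terminal state. Let $\tau^h$ exit at step $h$, and let $\tau^0$ never exit.

**Proposition 1.** *Give the endpoint of $\tau^h$ reward $2^{-h}$ for $h=0,\dots,H$. Run SGD from $\theta_0=0$ with any behavior rule that chooses edges uniformly whenever $A=0$. After any $n\le2^{H-1}$ steps, $\mathrm{TV}(P_{\theta_n},P^*)\ge\frac12-2^{-H}$ with probability at least $\frac12$.*

*Proof.* At $\theta=0$, only $\tau^0$ has a nonzero residual. The parameters do not move until it is sampled, which has probability $2^{-H}$ per step. Its endpoint has target probability greater than $\frac12$. ∎

This covers on-policy sampling, tempering, and mixing with uniformly random actions. Corollary 1 below gives a polynomial bound on the same instance with a different behavior.

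## 3 Main Results

Section 3.1 treats a fixed behavior. Section 3.2 treats behavior that changes during training.

### 3.1 Convergence Analysis

#### 3.1.1 Correction Constants and the Polyak–Łojasiewicz Inequality

We measure how large a parameter change is needed to correct all residuals to first order.

**Definition 1.** A number $\Gamma>0$ is a *correction constant* for $\mu$ if, for every $\theta$, there is a vector $v$ such that

$$
\langle\nabla\Delta_\theta(\tau),v\rangle=\Delta_\theta(\tau)\ \text{ for all }\tau\in\operatorname{supp}\mu,
\qquad \|v\|^2\le\Gamma L_\mu(\theta).
$$

Such a vector satisfies $\langle\frac12\nabla L_\mu,v\rangle=L_\mu$. Cauchy–Schwarz then gives the Polyak–Łojasiewicz (PL) inequality (Polyak, 1963):

$$
\|\tfrac12\nabla L_\mu(\theta)\|^2\ge L_\mu(\theta)/\Gamma\qquad\text{for every }\theta. \tag{3}
$$

Our bounds use the following quantities, which depend only on the graph and $\mu$. Let $E_\mu$ be the set of edges used by $\operatorname{supp}\mu$, and let $\mu_{\min}$ be the smallest positive value of $\mu$. Let $\lambda(\mu)$ be the smallest *nonzero* eigenvalue of $\mathbb E_\mu[\mathbf 1_\tau\mathbf 1_\tau^\top]$, where $\mathbf 1_\tau\in\{0,1\}^E$ indicates the edges of $\tau$. Finally, let the *coverage constant* $\kappa(\mu)\in[1,\infty]$ be the least $\kappa$ such that

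$$
\|f\|_\infty^2\le\kappa\,\mathbb E_\mu[f^2]\qquad\text{for every additive }f.
$$

Full support implies $\kappa(\mu)<\infty$, but is not necessary for it.

#### 3.1.2 Main Convergence Theorem

**Theorem 1.** *Fix any graph, reward and behavior $\mu$. Each of the following is a correction constant when it applies:*

$$
\frac{(|E_\mu|+1)H}{\lambda(\mu)}\ \text{ always},\qquad
(|E|+1)\kappa(\mu)\ \text{ if }\kappa(\mu)<\infty,\qquad
\frac{H+1}{\mu_{\min}}\ \text{ on a tree}. \tag{4}
$$

*Let $\Gamma$ be any correction constant and let $G=\sqrt{\rho+4H}$. For every initialization $\theta_0$, the following hold.*

*(a) Gradient flow satisfies $L_\mu(\theta_t)\le L_0\exp(-2t/\Gamma)$. It converges to a point of zero loss along a path of length at most $\sqrt{\Gamma L_0}$.*

*(b) Let $0<\delta\le1/3$, and suppose that*

$$
0<\eta\le\frac1{10\,\Gamma G^4\left(\log(1/\delta)+\sqrt{L_0}\right)}. \tag{5}
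$$

*With probability at least $1-\delta$, SGD satisfies $L_\mu(\theta_n)\le3L_0\exp(-\eta n/\Gamma)$ for all $n$.*

*Proof.* We regard the residual as the return of an edge reward. The action values of this reward under the current policy form a vector $v$ as in Definition 1. They are bounded because the softmax probabilities sum to one. See Appendix A.1 for the complete proof. ∎

The constants in (4) involve neither the reward nor the parameters. In particular, every stationary point is a global minimum, and saturation creates no plateau. For SGD, the reward and the initialization enter only through $L_0$, which measures errors on a logarithmic scale.

The proof uses only the derivatives in $(c,A)$. It therefore also gives a pointwise bound when a differentiable network with its own parameters produces $A$. Consider the logits of the edges leaving states visited by $\mu$. If their gradients have Gram matrix at least $\lambda_0I$ at $\theta$, with $0<\lambda_0\le1$, then the chain rule gives (3) at $\theta$ with constant $\Gamma/\lambda_0$.

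#### 3.1.3 Examples: General Graphs, Sequence Models and Linear Features

Choose one incoming edge at every non-root state and one outgoing edge at every non-terminal state. Extend each edge $e$ to a trajectory $\tau_e$ by following the chosen edges backward and forward. Let $\nu$ be the law of $\tau_e$ for a uniformly random edge $e$.

**Corollary 1.** *Suppose $\mu\ge\alpha\nu$ for some $\alpha>0$. Then $\kappa(\mu)\le\kappa:=2H|E|/\alpha$. Let $\Gamma=(|E|+1)\kappa$ and let $\eta$ satisfy (5). With probability at least $1-\delta$,*

$$
\max_x\left|\log\frac{P_{\theta_n}(x)}{P^*(x)}\right|\le\varepsilon
\qquad\text{for all }n\ge\frac\Gamma\eta\log\frac{12\kappa L_0}{\varepsilon^2}.
$$

*Proof.* Every value of an additive function is a signed sum of at most $2H$ of its values on the trajectories $\tau_e$. See Appendix A.4. ∎

With all logits and $c$ equal to zero, $\sqrt{L_0}\le H\log|E|+\max_x|\log R(x)|$. For fixed $\rho$ and $\alpha$, the number of steps is thus polynomial in $|E|$, $\max_x|\log R(x)|$, $\log(1/\delta)$ and $\log(1/\varepsilon)$. This holds even when there are exponentially many trajectories. Together with Proposition 1, it gives an exponential separation between off-policy and on-policy training.

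For an autoregressive sequence model, the graph is a tree of prefixes. The rate on a dataset then depends on neither the vocabulary nor the size of the tree.

**Corollary 2.** *Let the graph be a tree, and let $\mu$ be uniform on $N$ distinct trajectories. Then gradient flow satisfies*

$$
L_\mu(\theta_t)\le L_0\exp\left(-\frac{2t}{N(H+1)}\right).
$$

*For every $H$, there are a tree and a dataset on which no $\Gamma<N(H+1)/2$ satisfies (3) for all rewards.*

*Proof.* The upper bound uses the third constant in (4). See Appendix A.5 for the lower bound. ∎

We next allow shared parameters. Fix the backward policy and set $A_e=\phi_e^\top w$, where $\|\phi_e\|\le1$ and $\theta=(c,w)$. Write $\pi_w$ for the policy and also for its trajectory law.

Fix a path from $s_0$ to each state. For an additive $f$ and a policy $\pi$, let $q_f^\pi(e)$ be the expectation of $f$ when we follow the fixed path to $e^-$, take $e$, and then follow $\pi$. We call the features *closed under evaluation* if, for all $\theta$ and $w'$, there is a vector $u$ such that

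$$
q^{\pi_{w'}}_{\Delta_\theta}(e)-\phi_e^\top u\quad\text{depends on }e\text{ only through }e^-.
$$

**Corollary 3.** *Suppose the features are closed under evaluation. Let $\mu=\pi_{\bar w}$, and suppose the Fisher information of the trajectory law at $\bar w$ is at least $\lambda I$, with $\lambda>0$. Then Theorem 1(a) and (b) hold with*

$$
\Gamma=(1+H/\lambda)(1+4H^2/\lambda),\qquad G=\sqrt{\rho+4H^2}.
$$

*Moreover, $\|\Delta_\theta\|_\infty^2\le(1+4H^2/\lambda)L_\mu(\theta)$ for every $\theta$.*

*For any positive Markov random field on $\{\pm1\}^H$ with a given tree decomposition of width $k$, these hypotheses hold with at most $H2^k$ features, uniform $\mu$, and $\lambda=2^{-k}$.*

*Proof.* We evaluate the residual once under the behavior and once under the current policy. See Appendix A.6. ∎

For example, SGD on uniformly random strings learns to sample a bounded-treewidth Ising model at every temperature. The number of steps is polynomial in $H$ and in the magnitudes of the couplings and fields.

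### 3.2 Understanding Dynamics Under Changing Behavior

We now let $\mu_n$ depend on the entire history, including $\theta_n$, and on additional randomness. The initial behavior $\mu_0$ is fixed. We return to tabular policies.

**Theorem 2.** *Suppose $\kappa(\mu_n)\le\kappa$ for all $n$. Let $\Gamma=(|E|+1)\kappa$, and let $\eta$ satisfy (5). Suppose that, almost surely,*

$$
\sum_{j<n}\log\bigl(1+\kappa\,\mathrm{TV}(\mu_j,\mu_{j+1})\bigr)\le\frac{\eta n}{2\Gamma}\qquad\text{for all }n. \tag{6}
$$

*Then, with probability at least $1-\delta$,*

$$
\|\Delta_{\theta_n}\|_\infty^2\le3\kappa L_0\exp\left(-\frac{\eta n}{2\Gamma}\right)\qquad\text{for all }n.
$$

*Proof.* A change of behavior multiplies the loss by at most $1+\kappa\,\mathrm{TV}$, which the contraction from Theorem 1 absorbs. See Appendix A.2. ∎

Take $\mu_n=\alpha\nu+(1-\alpha)\tilde\mu_n$, so that $\kappa=2H|E|/\alpha$ suffices. Condition (6) holds in two common designs.

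- **Delayed actor.** The distribution $\tilde\mu_n$ is arbitrary but changes only once every $M$ steps, where $M\ge2\Gamma\log(1+\kappa)/\eta$.
- **Replay buffer.** The distribution $\tilde\mu_n$ is uniform on a buffer of $M\ge2\kappa\Gamma/\eta$ entries. At each step, at most one entry is replaced by an arbitrary trajectory.

All these behaviors share their minimizers and their PL constant, so one might expect (6) to be unnecessary. The next theorem shows that it cannot be dropped. Call a behavior *mild* if it is the trajectory law of a policy that gives every edge a probability in $[\frac14,\frac34]$.

**Theorem 3.** *Fix $\rho\ge1$. There is a constant $C_\rho$ such that the following holds for every sufficiently large even $H$. There are a graph with $2H$ edges, two terminal states of equal reward, a fixed uniform backward policy, and a nonempty open set $\mathcal O$ of initializations with these properties.*

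*(a) Every mild behavior has $\kappa(\mu)\le3H+1$.*

*(b) For every $\theta_0\in\mathcal O$, there is a piecewise continuous schedule of mild behaviors under which the flow in (1) is eventually periodic and*

$$
\mathrm{TV}(P_{\theta_t},P^*)\ge0.08\qquad\text{for all }t\ge0.
$$

*Every edge probability of $\mu_t$ is within $C_\rho/\sqrt H$ of that of the current forward policy.*

*(c) There is a constant $C=C(H,\rho)$ with the following property. For every $\theta_0\in\mathcal O$ and all deterministic step sizes $\eta_n\in(0,1]$, some adaptive randomized choice of mild behaviors makes SGD satisfy*

$$
\Pr\bigl[\exists n:\ \mathrm{TV}(P_{\theta_n},P^*)<0.08\bigr]\le C\sum_n\eta_n^2.
$$

*For a constant step size $\eta$, the probability that this happens within $n$ steps is at most $Cn\exp(-1/(C\eta))$.*

*Proof.* We identify a class of curves that the flow can be made to follow, and join two of them into a loop. See Appendix A.3. ∎

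The mechanism involves the mean residual, which acts as an incorrect baseline. On-policy, a baseline has no effect on the expected policy update. Off-policy, its effect is multiplied by the difference between the behavior and the policy. Our schedule makes both factors oscillate. The updates of $\log Z$ cancel over a period, while the product of the two factors offsets the force that would correct the policy.

## 4 Related Work

Bengio et al. (2021) and Malkin et al. (2022) proved that zero balance loss gives the target distribution. Malkin et al. (2023) related on-policy gradients to variational inference, and Fawkes and Hartford (2026) studied a wider family of trajectory losses. Tiapkin et al. (2024) related GFlowNets to entropy-regularized reinforcement learning, where trajectory balance corresponds to path consistency learning (Nachum et al., 2017).

The closest results concern optimization. Hu et al. (2026) derive an approximate PL inequality and SGD rates from assumptions of smoothness and uniform tangent geometry (their Assumptions 5.1 and 5.2). They also consider moving objectives. Theorem 1 proves an exact inequality for softmax policies, with explicit constants valid on the whole parameter space. Brunswic (2026) proves global convergence for a statewise balance loss on finite graphs and a local rate for detailed balance. For trajectory balance, that work gives a step-size bound but no rate. To our knowledge, Theorem 1 gives the first global rate for trajectory balance whose PL constant is independent of the reward and the initialization. We also know of no earlier example of non-convergence under uniformly exploring behavior.

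For softmax policy gradient, the Łojasiewicz inequalities of Mei et al. (2020) degrade with small action probabilities, and Li et al. (2023) prove exponential lower bounds. The closure condition of Corollary 3 is analogous to conditions used for policy optimization by Agarwal et al. (2021) and Bhandari and Russo (2024). Baird's (1995) off-policy counterexample uses a fixed behavior and a bootstrapped update that is not a gradient. In Theorem 3, each update is a true gradient of the current loss.

We use several existing techniques. Kawaguchi (2021) proved global linear convergence for deep equilibrium linear models by using the stochasticity of a softmax matrix to bound the induced preconditioner uniformly, and then applying a PL inequality. We use this technique with the transition matrix of the forward policy. Our telescoping identity is a pathwise form of the performance difference lemma (Kakade and Langford, 2002). The SGD analysis adapts the interpolation argument of Bassily et al. (2018) to a loss that is not globally smooth. Condition (6) is an average dwell-time condition (Hespanha and Morse, 1999). The loop in Theorem 3 uses the enclosed-area effect familiar from nonholonomic control (Brockett, 1982).

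## 5 Conclusion

For tabular softmax policies, off-policy trajectory balance converges linearly from every initialization when the behavior is fixed, or explores and changes slowly. The backward policy may be learned at the same time. Exploration alone does not guarantee convergence.

The results have three limitations. The polynomial bounds for SGD are large, and we have not optimized them. For neural networks we obtain only a pointwise inequality that depends on the Gram matrix of the logits. Finally, the schedule in Theorem 3 is designed to prevent convergence. We do not determine whether specific undelayed rules, such as tempering the current policy, can also cycle.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We construct the correcting direction in A.1.1 and bound it in A.1.2. We then treat gradient flow in A.1.3 and SGD in A.1.4–A.1.5.

#### A.1.1 Inverting the Jacobian by policy evaluation

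For a policy $\pi$ and $v\in\mathbb R^E$, write $\pi v(s)=\sum_{e:\,e^-=s}\pi(e)v_e$. This is zero at terminal states. Consider a direction with $c$-component $v_c$, $A$-component $(v_e)$ and zero $B$-component. With $\pi=\pi_A$,

$$
\langle\nabla\Delta_\theta(\tau),v\rangle=\sqrt\rho\,v_c+\sum_{e\in\tau}\bigl(v_e-\pi v(e^-)\bigr). \tag{7}
$$

Let $f(\tau)=\sum_{e\in\tau}g_e$ and $F\subseteq E$. For any policy $\pi$, define $Q$ backward from the terminal states by

$$
Q_e=\mathbf 1\{e\in F\}\bigl(g_e+\pi Q(e^+)\bigr). \tag{8}
$$

Thus $Q_e$ is the expected sum of $g$ along a walk that starts with $e$, follows $\pi$, and stops before using an edge outside $F$. For a trajectory contained in $F$, the sum telescopes:

$$
\pi Q(s_0)+\sum_{e\in\tau}\bigl(Q_e-\pi Q(e^-)\bigr)=f(\tau). \tag{9}
$$

Now take $F=E$. Then $\pi Q(s_0)=\mathbb E_\pi f$. The function $q=q_f^\pi$ from Section 3.1.3 differs from $Q$ by the sum of $g$ along the fixed path to $e^-$. This difference depends only on $e^-$, so it cancels in (9). Therefore

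$$
f(\tau)=\mathbb E_\pi f+\sum_{e\in\tau}\bigl(q(e)-\pi q(e^-)\bigr),
\qquad |q(e)|\le\|f\|_\infty. \tag{10}
$$

The bound holds because $q(e)$ is an average of values of $f$.

#### A.1.2 Bounding the correcting direction

Fix $\theta$, and write $\pi=\pi_A$ and $L=L_\mu(\theta)$.

*First constant.* Represent $\Delta_\theta$ by an edge vector, and let $g$ be its orthogonal projection onto $\operatorname{span}\{\mathbf 1_\tau:\tau\in\operatorname{supp}\mu\}$. Then $g^\top\mathbf 1_\tau=\Delta_\theta(\tau)$ on the support, and $\|g\|^2\le L/\lambda(\mu)$.

Apply (8) with $F=E_\mu$, and set $v_e=Q_e$ and $v_c=\pi Q(s_0)/\sqrt\rho$. Equations (7) and (9) give the identity in Definition 1. The sum of $g$ along any path has magnitude at most $\sqrt H\|g\|$, so the same bound holds for every coordinate of $v$. At most $|E_\mu|+1$ coordinates are nonzero. Hence $\|v\|^2\le(|E_\mu|+1)HL/\lambda(\mu)$.

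*Second constant.* Apply (10) to $f=\Delta_\theta$, and set $v_e=q(e)$ and $v_c=\mathbb E_\pi f/\sqrt\rho$. The identity follows from (7), and

$$
\|v\|^2\le(|E|+1)\|\Delta_\theta\|_\infty^2\le(|E|+1)\kappa(\mu)L.
$$

*Third constant.* On a tree, a trajectory is determined by its last edge, so every function of trajectories is additive. Let $f$ equal $\Delta_\theta$ on $\operatorname{supp}\mu$ and zero elsewhere. Choose $v$ as in the second case. Since $q(e)$ averages $f$ over trajectories through $e$, we have $q(e)^2\le\sum_{\tau\ni e}f(\tau)^2$. Similarly, $v_c^2\le\sum_\tau f(\tau)^2$. Thus

$$
\|v\|^2\le(H+1)\sum_\tau f(\tau)^2\le(H+1)L/\mu_{\min}.
$$

#### A.1.3 Convergence of gradient flow

By (3), $\dot L=-2\|\dot\theta\|^2\le-2L/\Gamma$, which gives the rate. While $L>0$, we also have

$$
\frac d{dt}\sqrt L=-\frac{\|\dot\theta\|^2}{\sqrt L}\le-\frac{\|\dot\theta\|}{\sqrt\Gamma}.
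$$

At $L=0$ the flow is stationary. Integration bounds the path length by $\sqrt{\Gamma L_0}$. The solution therefore exists for all time and converges to a point of zero loss.

#### A.1.4 One step of SGD

For all $\theta$ and $\tau$,

$$
\|\nabla\Delta_\theta(\tau)\|\le G,\qquad\|\nabla^2\Delta_\theta(\tau)\|\le G,\qquad G\ge1. \tag{11}
$$

Indeed, the residual contains at most $2H$ log-softmax terms, on disjoint blocks of coordinates. Each has squared gradient norm at most $2$ and Hessian norm at most $1$. The rest of the proof uses only (11) and Definition 1.

Put $p=\log(1/\delta)\ge1$. Suppose $0<L:=L_\mu(\theta)\le3L_0$. Let $d=-\eta\Delta_\theta(\tau)\nabla\Delta_\theta(\tau)$ with $\tau\sim\mu$, and put $L'=L_\mu(\theta+d)$ and $X=L'/L-1$. We show that

$$
\mathbb E[(L')^p]\le\exp(-p\eta/\Gamma)\,L^p. \tag{12}
$$

By (11), each residual changes by at most $G\|d\|$, and its first-order Taylor remainder is at most $G\|d\|^2/2$. Expanding the square and using $\mathbb E_\mu|\Delta_\theta|\le\sqrt L$ gives

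$$
L'-L\le\langle\nabla L_\mu(\theta),d\rangle+(G\sqrt L+G^2)\|d\|^2.
$$

We have $\mathbb Ed=-\frac\eta2\nabla L_\mu(\theta)$ and $\mathbb E\|d\|^2\le\eta^2G^2L$. With (3), this yields

$$
\mathbb EX\le-2\eta/\Gamma+\eta^2G^4(\sqrt L+1).
$$

Let $\xi=\eta G^2|\Delta_\theta(\tau)|/\sqrt L$. The triangle inequality in $L^2(\mu)$ gives $|\sqrt{L'/L}-1|\le\xi$. Definition 1 gives $|\Delta_\theta|\le G\sqrt{\Gamma L}$ on the support, which also implies $G\sqrt\Gamma\ge1$. Hence $\xi\le\eta G^4\Gamma\le1/(10p)$. It follows that

$$
|X|\le3\xi,\qquad p|X|\le1,\qquad\mathbb EX^2\le9\eta^2G^4.
$$

Since $(1+X)^p\le\exp(pX)\le1+pX+p^2X^2$, we obtain

$$
\mathbb E(1+X)^p\le1+p\left[-\frac{2\eta}\Gamma+\eta^2G^4(\sqrt L+1+9p)\right]\le1-\frac{p\eta}\Gamma.
$$

The last step uses (5) and $\sqrt L+1+9p\le10(p+\sqrt{L_0})$. This proves (12). If $L=0$, then $d=0$ almost surely and (12) also holds.

#### A.1.5 Convergence of SGD

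If $L_0=0$, the parameters never move. Otherwise, define

$$
Y_n=\bigl(L_\mu(\theta_n)\exp(\eta n/\Gamma)\bigr)^p,
$$

and stop the process when it first exceeds $(3L_0)^p$. Before that time $L_\mu(\theta_n)\le3L_0$. By (12), the stopped process is a nonnegative supermartingale. Ville's maximal inequality bounds the probability of ever stopping by $Y_0/(3L_0)^p=3^{-p}\le\delta$. ∎

### A.2 Proof of Theorem 2

Put $\zeta_n=\log(1+\kappa\,\mathrm{TV}(\mu_n,\mu_{n+1}))$. For every $\theta$,

$$
L_{\mu_{n+1}}(\theta)\le L_{\mu_n}(\theta)+\mathrm{TV}(\mu_n,\mu_{n+1})\|\Delta_\theta\|_\infty^2\le\exp(\zeta_n)L_{\mu_n}(\theta). \tag{13}
$$

This holds pathwise, however $\mu_{n+1}$ is chosen. If $L_0=0$, all residuals vanish and there is nothing to prove. Otherwise, set

$$
Y_n=\Bigl(L_{\mu_n}(\theta_n)\exp\Bigl(\frac{\eta n}\Gamma-\sum_{j<n}\zeta_j\Bigr)\Bigr)^p,
$$

and stop when $Y_n>(3L_0)^p$. Before stopping, (6) gives $L_{\mu_n}(\theta_n)\le3L_0$. By Theorem 1, $\Gamma$ is a correction constant for every $\mu_n$. Applying (13) at $\theta_{n+1}$, and then (12) conditionally on the history, shows that the stopped process is a supermartingale.

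As before, it never stops with probability at least $1-\delta$. On this event, (6) gives $L_{\mu_n}(\theta_n)\le3L_0\exp(-\eta n/(2\Gamma))$. Multiplying by $\kappa$ completes the proof. ∎

### A.3 Proof of Theorem 3

We compute the dynamics in A.3.1 and find curves that they can follow in A.3.2. We close a loop in A.3.3 and transfer the result to SGD in A.3.4.

#### A.3.1 The instance and its dynamics

Take states $s_0,\dots,s_{H-1}$. Consecutive states are joined by two edges labeled $+1$ and $-1$. The two edges leaving $s_{H-1}$ lead to distinct terminal states, each with reward $\frac12$. A trajectory is a vector $\sigma\in\{\pm1\}^H$. Its reward times its backward probability is $2^{-H}$.

Put $a_h=(A_{h,+}-A_{h,-})/2$, $m_h=\tanh a_h$ and $y=\log Z$. Then

$$
\Delta(\sigma)=y+K(a)+(\sigma-m)^\top a,\qquad K(a)=\sum_h\chi(a_h),
$$

where $\chi(s)=s\tanh s-\log\cosh s$. The sums $A_{h,+}+A_{h,-}$ remain constant and play no role. In the coordinates $\vartheta=(a,y)$, the update direction for $\sigma$ is

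$$
F_\sigma(\vartheta)=-\Delta(\sigma)\bigl(\tfrac12(\sigma-m),\ \rho\bigr).
$$

The sampling error is $\frac12|\tanh a_H|$, which exceeds $0.08$ whenever $a_H\ge0.18$.

A mild behavior is a product distribution with mean $b\in[-\frac12,\frac12]^H$. Under it, the mean residual and the flow are

$$
z=y+K(a)+(b-m)^\top a,\qquad
\dot y=-\rho z,\qquad
\dot a_h=-\tfrac12\bigl[z(b_h-m_h)+a_h(1-b_h^2)\bigr]. \tag{14}
$$

Every additive function has the form $f=f_0+\sum_hf_h(\sigma_h-b_h)$, with second moment $f_0^2+\sum_hf_h^2(1-b_h^2)$. Since $(\sigma_h-b_h)^2\le3(1-b_h^2)$, Cauchy–Schwarz gives $\kappa\le3H+1$. This proves (a).

#### A.3.2 Curves that the flow can follow

Let $C_\rho\ge1$ be a constant to be chosen independently of $H$, and take $H\ge64C_\rho^2$. For a continuously differentiable curve $y\mapsto a(y)$ on a compact interval $I$, define

$$
z_0(y)=y+K(a(y))+\rho\frac d{dy}\|a(y)\|^2.
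$$

Call the curve *admissible* if, throughout $I$,

$$
\|a\|_\infty<\tfrac14,\qquad a_H>0.19,\qquad2\rho\|a'\|_\infty<\frac{C_\rho}{\sqrt H},\qquad|z_0|>2\sqrt H. \tag{15}
$$

**Lemma 1.** *For an admissible curve, there is a continuous schedule of mild behaviors under which (14) traverses it in time at most $|I|/(\rho\sqrt H)$. The variable $y$ decreases if $z_0>0$ and increases if $z_0<0$. Throughout, $\|b-m\|_\infty\le2C_\rho/\sqrt H$.*

*Proof.* Fix $y\in I$. For $b\in[-\frac12,\frac12]^H$, put $S(b)=\sum_ha_h^2(1-b_h^2)\le H/16$. Let $z(b)$ be the root of larger magnitude of

$$
z^2-z_0z+S(b)=0.
$$

The discriminant is at least $H$. This root has the sign of $z_0$ and satisfies $|z(b)|\ge\sqrt H$. Define

$$
T(b)_h=m_h+2\rho a_h'-\frac{a_h(1-b_h^2)}{z(b)}.
$$

Then $\|T(b)-m\|_\infty\le2C_\rho/\sqrt H\le\frac14$, so $T$ maps the cube into itself.

Let $b$ and $\tilde b$ be points of the cube at sup-norm distance $r$. Then $|b_h^2-\tilde b_h^2|\le r$ and $|S(b)-S(\tilde b)|\le Hr/16$. The bound on the discriminant gives $|z(b)-z(\tilde b)|\le\sqrt H\,r/16$. Hence $|1/z(b)-1/z(\tilde b)|\le r/(16\sqrt H)$, and

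$$
\|T(b)-T(\tilde b)\|_\infty\le\frac14\left(\frac r{\sqrt H}+\frac r{16\sqrt H}\right)\le\frac r2.
$$

Thus $T$ has a unique fixed point $b(y)$, which is continuous in $y$.

At this fixed point, the mean residual is

$$
y+K(a)+(b-m)^\top a=z_0-\frac{S(b)}{z(b)}=z(b).
$$

Substituting $b=T(b)$ into (14) gives $\dot a=-\rho z\,a'=a'\dot y$. We now parametrize the curve by $dt/dy=-1/(\rho z)$. This yields a solution of (14) with the stated direction and duration. For the resulting schedule $b(t)$, the solution is unique, since (14) is locally Lipschitz in $(a,y)$. ∎

#### A.3.3 Closing the loop

Write $H=2k$. Consider vectors $a$ whose first $k$ entries equal $\omega_1$ and whose last $k$ entries equal $\omega_2$. Then $(\|a\|^2,K(a))=k\Psi(\omega)$, where

$$
\Psi(\omega)=\bigl(\omega_1^2+\omega_2^2,\ \chi(\omega_1)+\chi(\omega_2)\bigr).
$$

Since $\chi'(s)=s\operatorname{sech}^2s$, the Jacobian determinant is $2\omega_1\omega_2(\operatorname{sech}^2\omega_2-\operatorname{sech}^2\omega_1)$. It is nonzero at $\omega^\circ=(0.1,0.2)$. Thus $\Psi$ has a smooth local inverse with bounded derivative, on a neighborhood that does not depend on $H$.

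Let $a^\circ$ correspond to $\omega^\circ$, and put $\Lambda=3\sqrt H$. Write $y=-K(a^\circ)+u$. For $|u|\le2$, define two curves $a^\pm(u)$ through the local inverse by

$$
\|a^\pm(u)\|^2=\|a^\circ\|^2\pm\frac\Lambda{2\rho}(u^3-u),\qquad
K(a^\pm(u))=K(a^\circ)-u\pm\frac{3\Lambda}2(1-u^2).
$$

After division by $k$, the displacements from the base point and their derivatives in $u$ are $O(H^{-1/2})$. For large $H$, both curves are therefore well defined, and

$$
\|a^\pm-a^\circ\|_\infty=O(H^{-1/2}),\qquad\|(a^\pm)'\|_\infty=O(H^{-1/2}),
$$

with absolute constants. Along them,

$$
z_0=\pm\frac{3\Lambda}2(1-u^2)\pm\frac\Lambda2(3u^2-1)=\pm\Lambda.
$$

Choose $C_\rho$ to be a sufficiently large multiple of $\rho$, and then take $H$ large. Both curves satisfy (15).

The two curves agree at $u=1$ and at $u=-1$. By Lemma 1, the flow can follow $a^+$ from $u=1$ to $u=-1$ and return along $a^-$. This is a periodic orbit. Let $\vartheta^\circ$ be its point at $u=1$.

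Now start at a nearby point with coordinates $(\tilde a,\tilde u)$, where $\tilde a$ need not be constant on the two blocks. Replace the first curve by

$$
a(u)=a^+(u)+\frac{u+1}{\tilde u+1}\bigl(\tilde a-a^+(\tilde u)\bigr),\qquad-1\le u\le\tilde u.
$$

The inequalities (15) are strict. So this curve is admissible for every starting point in a closed sup-norm ball $\mathcal B$ around $\vartheta^\circ$ of some radius $r\in(0,0.01]$. It joins the periodic orbit at $u=-1$.

Let $\mathcal O$ consist of the parameters whose coordinates $(a,y)$ lie in the interior of $\mathcal B$. All the curves have $a_H>0.19$. The edge probabilities of the behavior and the policy differ by $|b_h-m_h|/2\le C_\rho/\sqrt H$. This proves (b).

#### A.3.4 Transferring the loop to SGD

All norms in this part are sup norms. From each point of $\mathcal B$, the construction gives a schedule $b(t)$ and a solution $\vartheta(t)$. After traversing both curves, the solution reaches $\vartheta^\circ$ at a time $T\le1$, and then continues periodically. Choose a compact convex set $\mathcal K$ containing the unit neighborhood of all these solutions. Choose $C_0\ge1$ so that every $F_\sigma$ is bounded by $C_0$ and $C_0$-Lipschitz on $\mathcal K$.

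We run SGD in rounds. At the start of a round the iterate lies in $\mathcal B$, and we select the schedule and solution starting there. Index the steps of the round from zero, and put $t_j=\sum_{i<j}\eta_i$. At step $j$, draw $t$ uniformly from $[t_j,t_{j+1}]$ and use the behavior $b(t)$. The round ends when $t_j$ first reaches or exceeds $T$.

The step sizes of a round sum to at most $2$. Let $V$ be the sum of their squares, which is determined at the start of the round. The estimates below also apply to a round that never ends.

The conditional mean of update $j$ is $\int_{t_j}^{t_{j+1}}\mathbb E_{b(t)}F_\sigma(\vartheta_j)\,dt$. The centered updates, stopped on leaving $\mathcal K$, form a martingale $M_j$ with increments bounded by $2C_0\eta_j$. Up to and including the exit step, the error $\epsilon_j=\|\vartheta_j-\vartheta(t_j)\|$ satisfies

$$
\epsilon_j\le\|M_j\|+C_0\sum_{i<j}\eta_i\epsilon_i+C_0^2V.
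$$

The discrete Grönwall inequality gives

$$
\epsilon_j\le\exp(2C_0)\Bigl(\sup_i\|M_i\|+C_0^2V\Bigr).
$$

Put $r'=r\exp(-2C_0)/4$. Choose $V_0>0$ with $C_0^2V_0\le r'$ and $C_0\sqrt{V_0}\le r/2$. Call the round *successful* if $V\le V_0$ and $\sup_i\|M_i\|\le r'$.

In a successful round, $\epsilon_j\le r/2$. The iterates therefore stay in $\mathcal K$ and satisfy $a_H\ge0.18$. The round overshoots $T$ by at most $\sqrt V$, so its final iterate is within $r/2+C_0\sqrt V\le r$ of $\vartheta^\circ$. The next round thus starts in $\mathcal B$.

By the maximal Azuma–Hoeffding inequality, applied to each coordinate,

$$
\Pr\Bigl[\sup_i\|M_i\|>r'\Bigr]\le2(H+1)\exp\left(-\frac{(r')^2}{8C_0^2V}\right).
$$

Hence a round fails with conditional probability at most $C_1\exp(-1/(C_1V))$, for a constant $C_1$. Taking $C_1\ge\max\{3,1/V_0\}$ makes this bound valid for $V>V_0$ as well, since it then exceeds one.

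This bound is at most $C_1^2V$. Summing over rounds gives a total failure probability of at most $C_1^2\sum_n\eta_n^2$. For a constant step size, $V\le2\eta$, and the first $n$ steps belong to at most $n$ rounds. A union bound gives the second estimate in (c). ∎

### A.4 Proof of Corollary 1

Let $f$ be additive. Let $a(s)$ be the sum of its edge values along the chosen path from the root to $s$. Let $b(s)$ be the sum along the chosen path from $s$ to a terminal state. Then $f(\tau_e)=a(e^-)+g_e+b(e^+)$. If $d(s)$ is the chosen outgoing edge at $s$, then $f(\tau_{d(s)})=a(s)+b(s)$.

For a trajectory with edges $e_1,\dots,e_l$ and intermediate states $s_1,\dots,s_{l-1}$, these identities give

$$
f(\tau)=\sum_{i=1}^lf(\tau_{e_i})-\sum_{i=1}^{l-1}f(\tau_{d(s_i)}).
$$

After cancellation, at most $2H$ edges appear, each with coefficient $\pm1$. By Cauchy–Schwarz,

$$
f(\tau)^2\le2H\sum_{e\in E}f(\tau_e)^2=2H|E|\,\mathbb E_\nu[f^2]\le\frac{2H|E|}\alpha\,\mathbb E_\mu[f^2].
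$$

This bounds $\kappa(\mu)$. For the stated $n$, Theorem 1(b) gives $L_\mu(\theta_n)\le\varepsilon^2/(4\kappa)$. Thus $\|\Delta_{\theta_n}\|_\infty\le\varepsilon/2$, and (2) completes the proof. ∎

### A.5 Proof of Corollary 2

The upper bound follows from $\mu_{\min}=1/N$. For the lower bound, take the tree of Section 2.2 with all $N=H+1$ trajectories. For any parameters, we can choose the rewards so that $\Delta(\tau^0)=-1$ and $\Delta(\tau^h)=1/H$ for $h\ge1$. Then $L_\mu=(H+1)/(NH)$.

Let all continuing probabilities tend to one. Then $\nabla\Delta(\tau^0)\to u_0$ and $\nabla\Delta(\tau^h)\to u_0+u_h$. Here $u_0$ is $\sqrt\rho$ times the unit vector of $c$, and $u_1,\dots,u_H$ are orthogonal with squared norm $2$. Therefore

$$
\tfrac12\nabla L_\mu\to\frac1{NH}\sum_{h=1}^Hu_h,
\qquad
\frac{\|\frac12\nabla L_\mu\|^2}{L_\mu}\to\frac2{N(H+1)}.
$$

So (3) can hold for all rewards only if $\Gamma\ge N(H+1)/2$. ∎

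### A.6 Proof of Corollary 3

Let $\psi_w(\tau)=\nabla_w\log\pi_w(\tau)$. It is a sum of at most $H$ centered feature vectors, so $\|\psi_w\|\le2H$. Its derivative is minus a sum of at most $H$ feature covariance matrices, and has norm at most $H$. Hence (11) holds with $G=\sqrt{\rho+4H^2}$.

Fix $\theta=(c,w)$, and write $\Delta=\Delta_\theta$. By closure and (10), for each $w'$ there is a vector $u_{w'}$ such that

$$
\Delta(\tau)=\mathbb E_{\pi_{w'}}\Delta+\psi_{w'}(\tau)^\top u_{w'}\qquad\text{for every }\tau. \tag{16}
$$

Let $\mathcal I=\mathbb E_\mu[\psi_{\bar w}\psi_{\bar w}^\top]\succeq\lambda I$. First take $w'=\bar w$. The score has mean zero under $\mu$, so

$$
L_\mu(\theta)\ge(\mathbb E_\mu\Delta)^2+\lambda\|u_{\bar w}\|^2.
$$

Cauchy–Schwarz in (16) now gives $\|\Delta\|_\infty^2\le(1+4H^2/\lambda)L_\mu(\theta)$.

Next take $w'=w$ and $u=u_w$. By closure and (10), the values $\phi_e^\top u$ on the edges leaving any one state lie in an interval of length $2\|\Delta\|_\infty$. Under $\mu$, the variable $\psi_{\bar w}^\top u$ is therefore a sum of at most $H$ martingale differences, each with conditional variance at most $\|\Delta\|_\infty^2$. Hence

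$$
\lambda\|u\|^2\le u^\top\mathcal Iu\le H\|\Delta\|_\infty^2.
$$

By (16), the vector $v=(\mathbb E_{\pi_w}\Delta/\sqrt\rho,\ u)$ satisfies the identity in Definition 1. Its squared norm is at most $(1+H/\lambda)\|\Delta\|_\infty^2\le\Gamma L_\mu(\theta)$. Sections A.1.3–A.1.5 now apply without change.

It remains to treat Markov random fields. The tree decomposition gives a chordal completion with cliques of size at most $k+1$. Generate the variables in the reverse of a perfect elimination order. Let $\mathrm{pa}(i)$ be the set of earlier neighbors of $i$, which is a clique of size at most $k$. If it is nonempty and $j=\max\mathrm{pa}(i)$, then

$$
\mathrm{pa}(i)\subseteq\mathrm{pa}(j)\cup\{j\}. \tag{17}
$$

The log-reward is a sum of *family terms*, where the $i$-th term is a function of $(x_i,x_{\mathrm{pa}(i)})$. Give the edge that sets $x_i$ the feature $x_i$ times the unit vector indexed by $(i,x_{\mathrm{pa}(i)})$. There are at most $H2^k$ coordinates. The prefix graph is a tree, so its backward probabilities equal one. Every residual is therefore a sum of family terms.

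Average the residual over $x_H,x_{H-1},\dots$ in turn under $\pi_{w'}$. Averaging over $x_i$ turns the $i$-th family term into a function of $x_{\mathrm{pa}(i)}$. This function is constant or, by (17), can be absorbed into an earlier family term. Thus $\mathbb E_{\pi_{w'}}[\Delta\mid x_1,\dots,x_i]$ is a sum of family terms with indices at most $i$. Only the $i$-th depends on $x_i$. It can be written as $x_iu_{(i,x_{\mathrm{pa}(i)})}$ plus a function of the earlier variables. This proves closure.

Finally, take $\bar w=0$, so that $\mu$ is uniform. The coordinates of the score are $x_i\mathbf 1\{x_{\mathrm{pa}(i)}=\xi\}$, where $\xi$ ranges over assignments to $\mathrm{pa}(i)$. They are pairwise orthogonal, and each has second moment at least $2^{-k}$. Hence $\mathcal I\succeq2^{-k}I$. ∎
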